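\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\rank}{rank}
\newcommand{\F}{\mathbb F}
\newcommand{\Fq}{\mathbb F_q}
\newcommand{\al}{\boldsymbol\alpha}
\newcommand{\la}{\boldsymbol\lambda}
\newcommand{\bK}{\mathbf K}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\br}{\mathbf r}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}

\title{List Decoding Almost All Gabidulin Codes:\\
the Johnson Radius is Tight up to a\\ Constant Factor in the Extension Degree}
\author{Claude}
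\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider Gabidulin codes of length $n$ and dimension $k$ over $\mathbb F_{q^m}$, and a radius
$\tau$ beyond half the minimum distance. Wachter-Zeh's lower bound at the Johnson radius shows that
small lists require $m$ to be asymptotically at least $m_J=\tau(n-\tau)/(n-k-\tau)$.
We prove a converse. Let $q$ and $\epsilon>0$ be fixed and let $n-k-\tau\ge\epsilon n$. If $m$ exceeds
$m_J$ by an absolute constant factor, then for almost all evaluation points the list size is
bounded in terms of $q$ and $\epsilon$. Thus, at fixed rate $R$, the extension degree needed for
relative radius $1-R-\epsilon$ is $\Theta(n/\epsilon)$. The best previous upper bound was
$O(n/\epsilon^2)$, with smaller lists. For fixed $m/n$ and rate tending to zero, we determine the
relative list decoding radius of almost all Gabidulin codes: it is $\min\{1,m/(2n)\}$.
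The bounds are combinatorial; no decoding algorithm is given.
\end{abstract}

\section{Introduction}
Gabidulin codes \cite{Gab} play the role of Reed--Solomon codes in the rank metric. Efficient
list decoding beyond half their minimum distance is possible only if no ball of the given radius
contains too many codewords. Wachter-Zeh \cite{WZ12,WZ13} gave a lower bound on this number
which becomes exponential at a rank-metric version of the Johnson radius. For length $n$,
dimension $k$ and alphabet $\mathbb F_{q^m}$, a radius $\tau<n-k$ is beyond that point when
\[
 m<m_J=\frac{\tau(n-\tau)}{n-k-\tau}.
\]
Her upper bound is exponential at every radius beyond half the distance, and she asked what happens
below the Johnson radius.

The answer depends on the code. Some Gabidulin codes have exponential lists immediately beyond half
the distance \cite{RWZ}. Random codes and random $\Fq$-linear codes have constant lists up to the
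Johnson radius \cite{Ding,GR}, and certain subcodes of Gabidulin codes can be list decoded
efficiently \cite{GWX}. The first positive results on Gabidulin codes themselves are due to Guo,
Xing, Yuan and Zhang \cite{GXYZ24,GXYZ25}, who chose the evaluation points at random. At rate
$R$ and list size $L$, they reach relative radius $\frac{L}{L+1}(1-R-\eta)$ with
$m=O(L^2n/\eta)$, provided that $q\ge n-k-1$ (see the account in \cite{YZ}). Yuan and Zhu \cite{YZ}
obtained $m=O(Ln/\eta)$ for every $q$. Relative radius $1-R-\epsilon$ is therefore known to be
achievable with $m=O(n/\epsilon^2)$, whereas $m_J$ has order $n/\epsilon$.

We close this gap. Let $q$ be fixed and let $n-k-\tau$ be at least a fixed fraction of $n$. We show
that almost all Gabidulin codes have list size bounded independently of $n$ and $m$ as soon as
$m\ge c\,m_J$, for an absolute constant $c$ (Theorem~\ref{thm:main}). In this sense the lower bound
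of \cite{WZ12} is tight at every rate and every radius. The same method applies to nearly square
codes. At sufficiently small positive rate, almost all Gabidulin codes have bounded lists up to
radius $(1-\epsilon)\min\{n,m/2\}$ (Theorem~\ref{thm:low}), and $m/2$ cannot be improved
(Theorem~\ref{thm:half}). At any fixed rate $R<1$, a fixed ratio $m/n>1+2R$ suffices to exceed half
the distance by a positive fraction of $n$ (Theorem~\ref{thm:beyond}). Our list sizes come from
Ramsey's theorem. They depend on $q$ and are much larger than the $O(1/\epsilon)$ of \cite{YZ}.

As in \cite{GXYZ25,YZ}, we take a union bound over the kernels of the errors. Describing the
$O(1/\epsilon)$ kernels involved takes $O(n^2/\epsilon)$ symbols of $\Fq$, and \cite{YZ} extracts
about $\epsilon n$ conditions on the evaluation points from them. We extract a constant fraction of
$n-k$ conditions, or correspondingly fewer from a shorter description. To count the conditions, we
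compute a tangent space, using that the derivative of a linearized polynomial is its lowest
coefficient. The main point is that in a long list these coefficients behave like independent
variables.

\section{Preliminaries}
\subsection{Definitions and Notations}
Throughout, $q$ is a fixed prime power, $\F=\mathbb F_{q^m}$ and $1\le k\le n\le m$. We write
$x^{[j]}=x^{q^j}$ for $j\in\mathbb Z$, and apply this map entrywise to vectors and subspaces.
A \emph{linearized polynomial} of $q$-degree less than $k$ has the form
$f(x)=\sum_{0\le j<k}f_jx^{[j]}$ with $f_j\in\F$. We call $f_0$ its \emph{lowest coefficient}. For
$\bx\in\F^n$, let
\[
 \ker(\bx)=\{\mathbf u\in\Fq^n:\bx\cdot\mathbf u=0\},\qquad \rank(\bx)=n-\dim\ker(\bx).
\]
The $\F$-span of a subspace $K\subseteq\Fq^n$ is denoted by $\widehat K$. Dimensions of subspaces of
$\F^n$ are taken over $\F$. For a family of subspaces $X_i$ we put $X_S=\sum_{i\in S}X_i$.

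\begin{definition}[Gabidulin Code \cite{Gab}]
Let the entries of $\al\in\F^n$ be linearly independent over $\Fq$. The code $\cG_{\al}(n,k)$
consists of the words $f(\al)=\sum_{j<k}f_j\al^{[j]}$, where $f$ is linearized of $q$-degree less than
$k$. Its minimum rank distance is $d=n-k+1$.
\end{definition}

A \emph{random} $\al$ is uniform among the vectors with independent entries. These make up more than
a quarter of $\F^n$. The space $\Fq^n$ has between $q^{u(n-u)}$ and $4q^{u(n-u)}$ subspaces of
dimension $u$. We also use the following standard facts.
\begin{itemize}
\item[(F1)] If $\beta_1,\dots,\beta_u\in\F$ are independent over $\Fq$, then the Moore matrix
$(\beta_i^{[j]})_{i\le u,\,0\le j<\kappa}$ has rank $\min\{u,\kappa\}$ \cite[Lemma~3.51]{LN}.
\item[(F2)] A subspace $Z\subseteq\F^n$ with $Z^{[1]}=Z$ has a basis in $\Fq^n$, namely its reduced
echelon basis.
\item[(F3)] Let $Y$ run over the irreducible components, over the algebraic closure, of the zero set
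of some polynomials of degree at most $\Delta$ in $n$ variables. Then
$\sum_Y\deg(Y)\Delta^{\dim Y}\le\Delta^n$, by B\'ezout's inequality \cite{Ful} applied to one
polynomial at a time. Moreover, $|Y\cap\F^n|\le\deg(Y)|\F|^{\dim Y}$ \cite{LR}.
\item[(F4)] (Ramsey's theorem.) Colour the subsets of size at most $s$ of a set $I$ with a given
number of colours. If $I$ is large enough, it has a subset of any prescribed size within which the
colour depends only on the cardinality.
\end{itemize}

\subsection{Problem Statement}
\begin{problem}[Extension Degree for Bounded Lists]
Given $n$, $k$ and $\tau<n-k$, determine for which $m$ the maximum list size
\[
 \ell=\max_{\br\in\F^n}\bigl|\{\bc\in\cG_{\al}(n,k):\rank(\br-\bc)\le\tau\}\bigr|
\]
is bounded independently of $n$ and $m$, for some $\al$ or for almost all $\al$.
\end{problem}

We abbreviate
\[
 t=n-\tau,\qquad g=n-k-\tau,\qquad m_J=t\tau/g .
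\]
We say that \emph{almost all codes have $\ell\le L$} in a range of parameters if
$\Pr[\ell>L]\le q^{-mn/(2L)}$ for random $\al$, whenever $(n,m,k,\tau)$ is in this range and $n$ is
large enough in terms of $q$ and $L$.

\section{Lower Bounds on the List Size}
We first record the two obstructions that our upper bounds will meet.

\begin{theorem}[Johnson Radius {\cite[Theorem~1]{WZ12}}]\label{thm:wz}
For every $\al$ and $\tau<n-k$, we have $\ell\ge q^{t\tau-mg}=q^{g(m_J-m)}$.
\end{theorem}

The proof in \cite{WZ12} takes a basis of $\mathbb F_{q^n}$ as evaluation points. It holds for every
$\al$ if $\mathbb F_{q^n}$ is replaced by the $\Fq$-span of the entries of $\al$.

The second obstruction comes from subspaces spanned by consecutive powers of a field element. The
same subspaces give linear sets with many points of high weight \cite{JV}.

\begin{theorem}[Radius $m/2$]\label{thm:half}
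For every $\al$ and $m/2\le\tau<n$, we have $\ell\ge q^{2\tau-m}$.
\end{theorem}
\begin{proof}
Let $\F=\Fq(\beta)$, $a=\lceil m/2\rceil$ and $s=\tau-a$, so that $0\le 2s<m$. Write a nonzero
codeword as $\bc=\bx-\beta^a\by$, where the entries of $\bx$ and $\by$ are polynomials in $\beta$ of
degree less than $a$. Let $u,v$ be coprime polynomials over $\Fq$ of degree at most $s$, and put
$z=v(\beta)+\beta^au(\beta)$. If $z\ne0$, then
\[
 \by+\frac{u(\beta)}{z}\,\bc=\frac{u(\beta)\bx+v(\beta)\by}{z}
\]
has rank at most $a+s=\tau$. Sorting all nonzero pairs by their greatest common divisor shows that
there are $(q^{2s+2}-1)-q(q^{2s}-1)$ coprime pairs, and hence $q^{2s+1}+1$ ratios $(u:v)$. Since $2s<m$,
these ratios remain distinct when evaluated at $\beta$. At most one has $z=0$, and the others give
distinct values $u(\beta)/z$. Thus $q^{2s+1}\ge q^{2\tau-m}$ codewords lie within distance $\tau$ of $\by$.
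\end{proof}

\section{Upper Bounds on the List Size}
\subsection{Conditions on the Evaluation Points}
For a subspace $K\subseteq\Fq^n$ and $\kappa\ge0$, let
\[
 Q_\kappa(K)=\{\bv\in\widehat K:\al^{[j]}\cdot\bv=0\text{ for }0\le j<\kappa\}.
\]
By (F1), this space has dimension $\max\{0,\dim K-\kappa\}$.

Let $\kappa\ge1$ and let $\bK=(K_i)_{i\in S}$ be a tuple of subspaces of $\Fq^n$. A \emph{solution}
for $\bK$ is a tuple $(f_i)_{i\in S}$ of linearized polynomials of $q$-degree less than $\kappa$ such
that, for some $\br\in\F^n$,
\[
 K_i\subseteq\ker(\br-f_i(\al))\qquad\text{for all }i\in S.
\]
It is \emph{nonconstant} if the $f_i$ are not all equal. Let $\cT_\kappa(\bK)\subseteq\F^S$ be the space of
the vectors of lowest coefficients of all solutions. It contains the all-one vector, and
\begin{equation}\label{eq:two}
 \dim\cT_\kappa(\bK)\ge2\quad\text{if there is a nonconstant solution.}
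\end{equation}
Indeed, subtract one of the $f_i$ from all of them, and let $x^{[j]}$ be the lowest monomial that still
occurs. Taking $q^j$-th roots does not change kernels. It gives a solution whose vector of lowest
coefficients is nonzero and has a zero entry.

Next, let
\[
 \cD_\kappa(\bK)=\Bigl\{(\bv_i)_{i\in S}:\bv_i\in Q_\kappa(K_i),\ \sum_i\bv_i=\mathbf 0\Bigr\}.
\]
Finally, let $\cN_\kappa(\bK)\subseteq\F^n$ be spanned by all vectors $\sum_i\lambda_i\bv_i$ with
$\la\in\cT_\kappa(\bK^\circ)$ and $(\bv_i)\in\cD_\kappa(\bK^\circ)$, where $\bK^\circ$ runs over the
subtuples of $\bK$. All these spaces depend on $\al$. The dimension of $\cN_\kappa(\bK)$ counts
independent conditions on $\al$, in the following sense.

\begin{lemma}\label{lem:prob}
Fix $\kappa,\gamma\ge1$ and a tuple $\bK$ of $s$ subspaces. For random $\al$,
\[
 \Pr[\dim\cN_\kappa(\bK)\ge\gamma]\le4(sn+1)^{2^s}\bigl(snq^{\kappa-m}\bigr)^\gamma .
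\]
\end{lemma}
\begin{proof}
Let $\bz$ be a vector of $n$ variables and fix an $\Fq$-basis of each $K_i$. For $S'\subseteq S$, let
$M_{S'}(\bz)$ be the matrix of the map
\[
 (\bv_i)_{i\in S'}\longmapsto\Bigl(\sum_i\bv_i,\ (\bz^{[j]}\cdot\bv_i)_{i\in S',\,0\le j<\kappa}\Bigr),
 \qquad\bv_i\in\widehat K_i.
\]
This is essentially the transpose of the matrix used in \cite{GXYZ25,YZ}. It has at most $sn$
columns, so its minors have degree at most $\Delta=snq^\kappa$. We may assume that $\Delta\le q^m$.
There are at most $(sn+1)^{2^s}$ possibilities for the ranks $\rho_{S'}$ of the matrices
$M_{S'}(\al)$. Fix one, and let $Z$ be the common zero set of the minors of order $\rho_{S'}+1$ of all
$M_{S'}(\bz)$.

Suppose that $\al$ has these ranks, and let $M=M_{S'}$ and $\rho=\rho_{S'}$. If $w$ and $v$ belong to
the left and right kernel of $M(\al)$, then the linear form $w\,(dM)\,v$ is a combination of the
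differentials at $\al$ of the minors of order $\rho+1$. To see this, bring $M(\al)$ to the form
$\mathrm{diag}(I_\rho,0)$ by constant row and column operations, which preserve the span of the minors.
The minor obtained by bordering $I_\rho$ with row $i$ and column $j$ then has differential $dM_{ij}$.

The right kernel of $M(\al)$ is $\cD_\kappa((K_i)_{i\in S'})$. A solution $f_i=\sum_jf_{ij}x^{[j]}$ with
word $\br$ gives the left kernel vector $w=(-\br,(f_{ij}))$. Since $d(\bz^{[j]})=0$ for $j\ge1$,
\[
 w\,(dM)\,v=\Bigl(\sum_if_{i0}\bv_i\Bigr)\cdot d\bz .
\]
So if $\dim\cN_\kappa(\bK)\ge\gamma$, the Jacobian of the equations of $Z$ has rank at least $\gamma$ at
$\al$, and $\al$ lies on a component of dimension at most $n-\gamma$. By (F3), such components
contain at most $\Delta^n(q^m/\Delta)^{n-\gamma}=q^{mn}(\Delta/q^m)^\gamma$ points of $\F^n$ in total.
Conditioning on independent entries costs a factor of at most $4$.
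\end{proof}

For each $\tau<n$, fix a set $\Omega_\tau\subseteq\Fq^n$ of at most $2n^2q^{\tau+1}$ vectors such that
every subspace $K$ of dimension at least $n-\tau$ is spanned by $K\cap\Omega_\tau$. Such a set exists.
Indeed, there are at most $q^{n^2}$ pairs consisting of such a $K$ and a hyperplane $H$ of $K$. A
uniform vector lies in $K\setminus H$ with probability at least $q^{-\tau}/2$, so
$2n^2q^{\tau+1}$ independent ones all miss it with probability at most $e^{-qn^2}<q^{-n^2}$.

\begin{definition}[Typical Evaluation Points]
A number $\Lambda$ is a \emph{cost} of the tuple $\bK$ in each of the following cases:
\begin{itemize}
\item[(C1)] all $K_i$ lie in one subspace of dimension $u$, and
$\Lambda=u(n-u)+\sum_i\dim K_i\,(u-\dim K_i)$;
\item[(C2)] all $K_i$ are spanned by vectors of $\Omega_\tau$, and $\Lambda=\tau\sum_i\dim K_i$.
\end{itemize}
The vector $\al$ is \emph{$L$-typical} if
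\begin{equation}\label{eq:typ}
 (m-\kappa)\dim\cN_\kappa(\bK)\le\Lambda+mn/L
\end{equation}
for all $1\le\kappa\le n$, all tuples $\bK$ of at most $L$ subspaces, and all costs $\Lambda$ of $\bK$.
\end{definition}

\begin{lemma}\label{lem:typ}
If $n$ is large enough in terms of $q$ and $L$, then a random $\al$ is $L$-typical with probability at
least $1-q^{-mn/(2L)}$.
\end{lemma}
\begin{proof}
Fix $\kappa$, the number and dimensions of the $K_i$, the type of the cost, and $u$ or $\tau$. There are
polynomially many choices in $n$, and each determines $\Lambda$. The number of tuples is then at most
$4^{L+1}q^\Lambda$ in case (C1) and at most $(2qn^2)^{Ln}q^\Lambda$ in case (C2). By
Lemma~\ref{lem:prob} and $\dim\cN_\kappa(\bK)\le n$, each tuple violates \eqref{eq:typ} with
probability at most $q^{-\Lambda-mn/L+O(n\log n)}$. The union bound gives the claim.
\end{proof}

\subsection{Long Lists Impose Many Conditions}
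From now on, all arguments are deterministic. The next lemma is the analog in positive characteristic
of an inequality of Waldschmidt and Skoda \cite{Wal,Sko}. We include its proof, which is the Frobenius
argument of Hochster and Huneke \cite{HH}.

\begin{lemma}\label{lem:mult}
Let $X\subseteq\F^s$ be a set on which no nonzero polynomial of degree less than $D$ vanishes. If a
polynomial $P\ne0$ vanishes to order at least $\mu\ge1$ at every point of $X$, then $\deg P\ge\mu D/s$.
\end{lemma}
\begin{proof}
Let $E$ be a power of $q$ and $j=\lceil sE/\mu\rceil$. Write $P^j=\sum_\nu\bx^\nu P_\nu(\bx)^E$, where $\nu$
runs over $\{0,\dots,E-1\}^s$. For $\bz\in X$, the polynomial $P^j$ vanishes to order at least $sE$ at
$\bz$, so it lies in the ideal generated by the $(x_i-z_i)^E$. Modulo this ideal, $P_\nu(\bx)^E$ equals
$P_\nu(\bz)^E$ and the $\bx^\nu$ are linearly independent. Hence all $P_\nu$ vanish on $X$. One of them is
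nonzero, so $j\deg P\ge ED$. Now let $E\to\infty$.
\end{proof}

\begin{lemma}\label{lem:generic}
Let $\bK$ be indexed by a disjoint union $A\cup B$ of size $s$, and put $Q_i=Q_\kappa(K_i)$. Suppose that no
nonzero polynomial over $\Fq$ of degree less than $D$ vanishes at $\la\in\F^{A\cup B}$. Then
\[
 \dim\Bigl\{\sum_i\lambda_i\bv_i:(\bv_i)\in\cD_\kappa(\bK)\Bigr\}\ \ge\ \dim(Q_A\cap Q_B)-\frac{sn}{D}-sD^s .
\]
\end{lemma}
\begin{proof}
Let $\cD=\cD_\kappa(\bK)$ and $y=\dim(Q_A\cap Q_B)$. For $\bx\in\F^{A\cup B}$, let $\gamma(\bx)$ be the rank
of the map $(\bv_i)\mapsto\sum_ix_i\bv_i$ on $\cD$. We may assume that $\mu=y-\gamma(\la)-sD^s$ is positive.
If $\bx$ is the indicator vector of $A$, the image of the map is $Q_A\cap Q_B$. Its matrix is linear in
$\bx$, and therefore has a minor $P(\bx)\ne0$ of order $y$ and degree $y$.

The space $\cD^{[l]}$ is defined like $\cD$, with the range $l\le j<\kappa+l$ in place of $0\le j<\kappa$.
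So $\cD\cap\cD^{[l]}$ has codimension at most $sl$ in $\cD$. The map with $\bx=\la^{[l]}$ has rank
$\gamma(\la)$ on $\cD^{[l]}$, and hence
\[
 \gamma(\la^{[l]})\le\gamma(\la)+sl .
\]
A determinant vanishes at a point to order at least the corank there. Thus $P$ vanishes to order at least
$\mu$ on $X=\{\la^{[l]}:0\le l<D^s\}$.

There are at most $D^s$ monomials of degree less than $D$, and their values at $\la$ are independent over
$\Fq$. By (F1), no nonzero polynomial over $\F$ of degree less than $D$ vanishes on $X$.
Lemma~\ref{lem:mult} gives $\mu\le sy/D\le sn/D$.
\end{proof}

The following lemma is the core of the argument. It asks only for solutions on small subfamilies, which
will allow us to use it for $\kappa<k$ as well.

\begin{lemma}\label{lem:key}
Let $a,b\ge1$ be integers and let $0<\eta<1$. Let $(K_i)_{i\in I}$ be subspaces of $\Fq^n$, where $|I|$ and
$n$ are large enough in terms of $q,a,b,\eta$. Let $\kappa\ge1$, and suppose that every subfamily with $a+2b$
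members has a nonconstant solution. Then there are disjoint $A,B\subseteq I$ of sizes $a$ and $b$ such that,
for all subspaces $K_i'\subseteq K_i$ and $Q_i=Q_\kappa(K_i')$,
\[
 \dim\cN_\kappa\bigl((K_i')_{i\in A\cup B}\bigr)\ \ge\
 \dim Q_A-\sum_{i\in A}\dim\bigl((Q_i+Q_B)/Q_B\bigr)-\eta n .
\]
\end{lemma}
\begin{proof}
It suffices to prove the lower bound $\dim W-\eta n$, where $W=\sum_{i\in A}(Q_i\cap Q_B)$. Write
$\cT_S=\cT_\kappa((K_i)_{i\in S})$. Restriction maps $\cT_S$ into $\cT_{S'}$ for $S'\subseteq S$. Also, a
solution for the $K_i$ is a solution for the $K_i'$.

Order $I$. By (F4), we may assume that $\dim\cT_S=N(|S|)$ depends only on $|S|$ for $|S|\le a+2b$. We may
also assume that, for $|S|=b+1$, the set of positions $p$ such that $\cT_S$ contains the $p$-th unit vector
does not depend on $S$.

\emph{Case 1: there is such a position $p$.} Choose $A$ and $B$ so that every element of $A$ is preceded by
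exactly $p-1$ elements of $B$. For each $i\in A$, the unit vector at $i$ lies in $\cT_{B\cup\{i\}}$. Therefore
the space $\cN_\kappa$ contains $Q_i\cap Q_B$, and so it contains $W$.

\emph{Case 2: there is no such position.} Then a vector of any $\cT_S$ with $b$ zero entries is zero. So
restrictions to sets of size at least $b$ are injective, and by \eqref{eq:two},
\[
 b\ge N(a+b)\ge N(a+b+1)\ge\dots\ge N(a+2b)\ge2 .
\]
Hence $N(j)=N(j+1)$ for some $a+b\le j<a+2b$. All restrictions from $j+1$ to $j$ indices are then bijective.

Fix $S_0$ of size $j$ and a nonconstant vector in $\cT_{S_0}$. Extending it uniquely to each $S_0\cup\{i\}$
defines a vector $\la\in\F^I$. We claim that $\la|_S\in\cT_S$ whenever $|S|=j$, and use induction on
$|S\setminus S_0|$. The claim is clear if this number is at most one. Otherwise, take distinct
$i,i'\in S\setminus S_0$, and let $S'$ be $S$ together with one element of $S_0\setminus S$. By induction, the
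claim holds for $S'\setminus\{i\}$ and $S'\setminus\{i'\}$. Extend $\la|_{S'\setminus\{i\}}$ to
$\la'\in\cT_{S'}$. The restrictions of $\la$ and $\la'$ to $S'\setminus\{i'\}$ agree in $j-1\ge b$ positions,
so they are equal. Thus $\la'=\la|_{S'}$, and the claim follows.

The vector $\la$ takes no value $b$ times: subtracting this value would give a vector with $b$ zeros, and
$\la$ would be constant. So $\la$ takes more than $|I|/b$ distinct values. Let $s=a+b$ and
$D=\lceil2s/\eta\rceil$. We choose $s$ of these values one at a time, so that they satisfy no nonzero
polynomial over $\Fq$ of degree less than $D$. This is possible because each step excludes at most
$Dq^{D^s}$ values. Split the chosen indices into $A$ and $B$. Since $s\le j$, we have
$\la|_{A\cup B}\in\cT_{A\cup B}$. As $W\subseteq Q_A\cap Q_B$, Lemma~\ref{lem:generic} gives the bound once
$n\ge2sD^s/\eta$.
\end{proof}

The last lemma compares different values of $\kappa$.

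\begin{lemma}\label{lem:mono}
For subspaces $K,K_1,\dots,K_s\subseteq\Fq^n$, let $Z_\kappa=Q_\kappa(K)\cap\sum_iQ_\kappa(K_i)$. If
$Z_\kappa\ne0$ and $0\le\kappa'\le\kappa$, then
$\dim\bigl(Q_{\kappa'}(K)/Z_{\kappa'}\bigr)\le\dim\bigl(Q_\kappa(K)/Z_\kappa\bigr)$.
\end{lemma}
\begin{proof}
By induction we may take $\kappa'=\kappa-1$. Both $Z_\kappa$ and $Z_\kappa^{[-1]}$ lie in $Z_{\kappa-1}$. They are
different, since otherwise (F2) would give a nonzero vector of $\Fq^n$ orthogonal to $\al$. Hence
$\dim Z_{\kappa-1}\ge\dim Z_\kappa+1$, while $\dim Q_{\kappa-1}(K)=\dim Q_\kappa(K)+1$.
\end{proof}

\subsection{The Upper Bounds}
By Lemma~\ref{lem:typ}, each of the three theorems below follows if there is an $L$ such that $\ell\le L$
for all $n\ge L$ and all $L$-typical $\al$, in the stated range of parameters. We argue by contradiction,
with the following conventions.

For every $L$, take a counterexample: a length $n\ge L$, an $L$-typical $\al$, and distinct errors
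$\be_i=\br-\bc_i$ of rank at most $\tau$, indexed by a set $I$ with $|I|>L$. Limits and $o(\cdot)$ refer to
$L\to\infty$. We freely pass to subsequences, and to subsets of $I$ whose size still tends to infinity.
In particular, we assume that bounded quantities converge, and write $\bar x=\lim x/n$.

Let $X_i$, $i\in I$, be subspaces of an $n$-dimensional space. Colour each $S\subseteq I$ of size at most $j$ by
$\lfloor j\dim X_S/n\rfloor$, apply (F4), and let $j$ grow slowly with $L$. We may then assume that for each
fixed $s$ the limit
\[
 \varphi(s)=\lim\,\dim X_S/n\qquad(|S|=s)
\]
exists, uniformly in $S$. We call $\varphi$ the \emph{profile} of the $X_i$. Its increments
$\varphi'(s)=\varphi(s+1)-\varphi(s)$ are nonnegative and nonincreasing, and $\varphi(0)=0$. Hence
$s\varphi'(s)\le\varphi(s)$.

In all three theorems $m\ge2k$, so the term $mn/L$ in \eqref{eq:typ} is $o(n(m-k))$. Let $1\le\kappa\le k$, let
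the $K_i$ satisfy the hypothesis of Lemma~\ref{lem:key}, and let $\varphi$ be the profile of the
$Q_\kappa(K_i)$. If every tuple of $a+b$ of the $K_i$ has a cost of at most $\Lambda$, then
Lemma~\ref{lem:key} with $K_i'=K_i$ and \eqref{eq:typ} give
\begin{equation}\label{eq:master}
 \varphi(a)-a\varphi'(b)\ \le\ \limsup\frac{\Lambda}{n(m-k)} .
\end{equation}
For $\kappa=k$ and $K_i\subseteq\ker(\be_i)$ the hypothesis always holds, because the list itself provides
nonconstant solutions.

\begin{theorem}[Converse to the Johnson Radius]\label{thm:main}
For every $q$ and $\epsilon>0$ there is an $L$ such that almost all codes have $\ell\le L$ whenever
$d/2\le\tau\le n-k-\epsilon n$ and one of the following holds:
\[
 \text{\rm(a)}\quad m\ge k+4\,m_J\ln\frac{6\tau}{g},\qquad\qquad
 \text{\rm(b)}\quad m\ge k+15000\,m_J .
\]
\end{theorem}
\begin{proof}
We have $\epsilon n\le g\le\tau$. Hence $n-k\le2\tau$ and $m_J\ge t>k$, which gives $m\ge2k$. Put
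\[
 \theta=\lim\frac{t\tau}{n(m-k)}=\bar g\,\lim\frac{m_J}{m-k},
\]
and choose subspaces $K_i\subseteq\ker(\be_i)$ of dimension $t$.

\smallskip
(a) The profile $\varphi$ of the $Q_k(K_i)$ satisfies $\varphi(1)=\bar g$ and $\varphi\le2\bar\tau$. We apply
\eqref{eq:master} with $a=b=s$, using (C1) with $u=n$, and obtain
\[
 \frac{\varphi(s)}s-\frac{\varphi(s+1)}{s+1}=\frac{\varphi(s)-s\varphi'(s)}{s(s+1)}\le\frac{2\theta}{s+1}.
\]
Summation gives $\bar g-2\bar\tau/s\le2\theta\ln s$ for all $s\ge1$. For $s=\lceil4\bar\tau/\bar g\rceil$, this yields
$\bar g\le4\theta\ln(5\bar\tau/\bar g)$, which contradicts (a).

\smallskip
(b) Now $\theta\le\bar g/15000$. The logarithm in (a) is caused by profiles whose increments decay slowly. We
deal with these in three steps. Let $s^*=\lceil8\bar\tau/\bar g\rceil\le9\bar\tau/\bar g$.

\emph{Step 1: shrinking the ambient space.} We construct a subspace $U\subseteq\Fq^n$ of dimension $k+w$ and
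subspaces $K_i\subseteq U\cap\ker(\be_i)$ of a common dimension $k+h$ such that
\begin{equation}\label{eq:step1}
 h\le g,\qquad\bar h\ge\bar g/2,\qquad\psi(s^*)\ge\bar w/2 .
\end{equation}
Here $\bar k+\psi$ is the profile of the $K_i$, so that $\psi(1)=\bar h$ and $\psi\le\bar w$.

Start with $U=\Fq^n$, $w=n-k$ and $h=g$. As long as $\psi(s^*)<\bar w/2$, replace $U$ by $K_S$ for one set $S$ of
size $s^*$. Then replace the $K_i$ by subspaces of the $K_i\cap U$ of the largest possible common dimension. This
decreases $\bar h$ by $\psi'(s^*)\le\bar w/s^*$, and it at least halves $\bar w$. Initially $\bar w\le2\bar\tau$, so the
total decrease of $\bar h$ is at most $4\bar\tau/s^*\le\bar g/2$. Since $\bar w\ge\bar h\ge\bar g/2$, the process stops,
and \eqref{eq:step1} holds. Note that
\begin{equation}\label{eq:sizes}
 k+h\le t,\qquad n-k-h=\tau+g-h\le(\tfrac32+o(1))\tau .
\end{equation}

\emph{Step 2: comparing $\psi$ with the profile of the $Q_k(K_i)$.} Let $\kappa_j=k+h-4^jh$, so that $\kappa_0=k$.
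Let $J$ be the largest index with $\kappa_J\ge1$. It is bounded, and we take it to be constant. For $0\le j\le J$,
let $\varphi_j$ be the profile of the $Q_{\kappa_j}(K_i)$, and put $x_j=\varphi_j(1)=4^j\bar h$. Let $s_j\ge1$ be the
least integer with $\varphi_j'(s_j)\le x_j/2$. Then
\begin{equation}\label{eq:sj}
 \varphi_j(s_j)\ge s_jx_j/2 .
\end{equation}
For $s\ge s_j$, the intersections in Lemma~\ref{lem:mono} are nonzero at $\kappa=\kappa_j$. Taking $\kappa'=0$ and,
if $j<J$, also $\kappa'=\kappa_{j+1}$, we get
\begin{equation}\label{eq:mono}
 \psi'(s)\le\varphi_j'(s)\le x_j/2,\qquad\varphi_{j+1}'(s)\le\varphi_j'(s)\qquad(s\ge s_j).
\end{equation}
In particular, $s_{j+1}\le s_j$. We prove by downward induction on $j$ that
\begin{equation}\label{eq:claim}
 \psi(s_j)\le5s_jx_j .
\end{equation}
For $j=J$ this follows from $\bar k+\bar h\le4x_J$. Let $j<J$, and write $a=s_{j+1}$, $b=s_j$, $x=x_j$,
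$\kappa=\kappa_{j+1}$ and $Q_i=Q_\kappa(K_i)$. Suppose that $\psi(b)>5bx$. By \eqref{eq:mono} and $a\le b$,
\[
 \varphi_{j+1}(a+2b)\le4bx+(a+b)x/2\le5bx<\psi(a+2b).
\]
So, for large $L$, every $S$ of size $a+2b$ satisfies $\dim K_S-\dim Q_S>k\ge\kappa$. Hence there is a word $\br'$
orthogonal to $Q_S$ which, as a linear form on $\widehat{K_S}$, is not a combination of
$\al^{[0]},\dots,\al^{[\kappa-1]}$. On each single $\widehat K_i$ with $i\in S$ it is such a combination, because it
vanishes on $Q_i$. These combinations form a nonconstant solution.

We may therefore apply \eqref{eq:master} with this $\kappa$. By \eqref{eq:sj}, \eqref{eq:mono} and \eqref{eq:sizes},
using (C1) with $u=n$,
\[
 2ax-ax/2\ \le\ \varphi_{j+1}(a)-a\varphi_{j+1}'(b)\ \le\ \tfrac32(a+b)\theta\ \le\ 3b\theta .
\]
Since $x\ge\bar g/2\ge20\theta$, it follows that $a\le b/10$. The induction hypothesis and \eqref{eq:mono} for $j+1$
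now give
\[
 \psi(b)\le\psi(a)+(b-a)\,2x\le20ax+2bx\le4bx,
\]
a contradiction. This proves \eqref{eq:claim}.

\emph{Step 3: conclusion.} All $Q_k(K_i)$ lie in $Q_k(U)$, so $\varphi_0\le\bar w\le2\bar\tau$. By \eqref{eq:sj}, we get
$s_0\le4\bar\tau/\bar h\le s^*$. Combining \eqref{eq:step1}, \eqref{eq:mono}, \eqref{eq:claim} and \eqref{eq:sj},
\[
 \bar w/2\le\psi(s^*)\le\psi(s_0)+\varphi_0(s^*)-\varphi_0(s_0)\le10\,\varphi_0(s^*).
\]
Take $a=s^*$ and $b=40s^*$. Since $\varphi_0'(b)\le\bar w/b$,
\[
 \varphi_0(a)-a\varphi_0'(b)\ge\bar w/20-\bar w/40=\bar w/40 .
\]
This time we use (C1) with the space $U$. Its dimension is $u=k+w\le(k+h)w/h\le(2+o(1))tw/g$. By
\eqref{eq:sizes}, any $41s^*$ of the $K_i$ have a cost of at most
\[
 u(n-k-h)+41s^*tw\le(3+369+o(1))\,wt\tau/g .
\]
Now \eqref{eq:master} with $\kappa=k$ gives $\bar w/40\le372\,\bar w\theta/\bar g\le372\,\bar w/15000$. This is false,
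because $\bar w>0$.
\end{proof}

Since $k<m_J$, condition (b) holds if $m\ge15001\,m_J$. We have not optimized this constant. On the other hand,
by Theorem~\ref{thm:wz}, every Gabidulin code in this range of radii has $\ell\ge q^{\Omega(n^2)}$ if $m\le0.99\,m_J$.
For $k=Rn$ and $\tau=(1-R-\epsilon)n$ with fixed $0<\epsilon<(1-R)/2$, the extension degree needed for bounded lists is
therefore
\[
 \Theta\Bigl(\frac{(R+\epsilon)(1-R-\epsilon)}{\epsilon}\,n\Bigr),
\]
with absolute implied constants. This holds for the best evaluation points and for almost all of them.

At low rate we can describe the kernels more economically, and we obtain the exact threshold.

\begin{theorem}[Exact Radius at Low Rate]\label{thm:low}
For every $q$ and $\epsilon>0$ there is an $L$ such that almost all codes have $\ell\le L$ whenever $k\le n/L$ and
$\tau\le(1-\epsilon)\min\{n,m/2\}$.
\end{theorem}
\begin{proof}
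Here $k=o(n)$. Let $K_i=\ker(\be_i)$. The profile $\varphi$ of the $K_i$ is nondecreasing with a limit
$\varphi_\infty\in[\epsilon,1]$. Fix $a,b\ge1$, and take $A,B$ from Lemma~\ref{lem:key} with $\kappa=k$ and $\eta=o(1)$.

Every $K_i$ is spanned by $K_i\cap\Omega_\tau$. By selecting bases of $K_A$ and $K_B$ among these vectors, we find
subspaces $K_i'\subseteq K_i$, spanned by vectors of $\Omega_\tau$, such that $K_A=\bigoplus_{i\in A}K_i'$ and
$K_B=\bigoplus_{i\in B}K_i'$. By (C2), the tuple $\bK'=(K_i')_{i\in A\cup B}$ has a cost of at most
\[
 (2\varphi_\infty+o(1))\,n\tau\le\bigl((1-\epsilon)\varphi_\infty+o(1)\bigr)mn .
\]
Each $Q_k(K_i')$ has codimension $o(n)$ in $\widehat{K_i'}$, and $\varphi'(b)\le1/b$. So Lemma~\ref{lem:key} gives
$\dim\cN_k(\bK')\ge(\varphi(a)-a/b-o(1))n$. By \eqref{eq:typ},
\[
 \varphi(a)-a/b\le(1-\epsilon)\varphi_\infty .
\]
Letting first $b$ and then $a$ tend to infinity gives a contradiction.
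\end{proof}

\begin{example}
Let $m=3n/2$ and let the rate be small. Half the minimum distance is close to $n/2$, and the Johnson radius is close
to $n$. By Theorem~\ref{thm:low}, almost all Gabidulin codes of sufficiently small positive rate have bounded lists at
radius $0.74n$. By Theorem~\ref{thm:half}, all of them have exponential lists at radius $0.76n$.
\end{example}

Since $m_J$ tends to $\tau$ as the rate tends to zero, Theorem~\ref{thm:half} also shows that the constant in
Theorem~\ref{thm:main}(b) cannot be smaller than $2$. Our last bound gives small constants at every rate, close to
half the distance.

\begin{theorem}[Beyond Half the Minimum Distance]\label{thm:beyond}
For every $q$ and $\epsilon>0$ there is an $L$ such that almost all codes have $\ell\le L$ whenever
$k\le(1-\epsilon)n$, $m\ge(1+\epsilon)n+2k$ and $\tau\le d/2+n/L$.
\end{theorem}
\begin{proof}
A counterexample has $\tau\ge d/2$, so $\bar\tau=\bar g=(1-\bar k)/2>0$ and $2\bar t=1+\bar k$. Choose
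$K_i\subseteq\ker(\be_i)$ of dimension $t$. For $i\ne j$, the space $K_i\cap K_j$ lies in the kernel of a nonzero
codeword, so its dimension is less than $k$. Hence $Q_k(K_i)\cap Q_k(K_j)=Q_k(K_i\cap K_j)=0$. The profile of the
$Q_k(K_i)$ thus has $\varphi(2)=2\bar\tau=1-\bar k$. This is its largest possible value, so $\varphi'(2)=0$. Now
\eqref{eq:master} with $a=b=2$ and $\Lambda=4t\tau$ gives
\[
 2\bar\tau\le\frac{4\bar t\bar\tau}{1+\epsilon+\bar k}=2\bar\tau\,\frac{1+\bar k}{1+\epsilon+\bar k},
\]
a contradiction.
\end{proof}

Typicality does not depend on $k$ or $\tau$, so the same evaluation points serve all dimensions and radii covered by
one of these theorems. Three questions remain open: the exact threshold for $m$ at a fixed positive rate, whether
lists of size $O(1/\epsilon)$ are possible with $m=O(n/\epsilon)$, and whether the lists can be computed in
polynomial time.

\end{document}
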